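\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{On reverse-martingale empirical distributions\\ with no underlying sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
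\maketitle

\begin{abstract}
A random sequence is exchangeable if and only if its empirical distributions form a reverse martingale. We study reverse martingales whose $n$th term is the empirical distribution of $n$ points, without assuming that the points come from one sequence. Among those with a given limit, the exchangeable one fluctuates least on every set, and this characterizes it. On smooth functions it can be improved. If the limit has a density on $[0,1]$ bounded away from zero and infinity, the best possible worst-case error on the unit ball of $C^r$ has order $n^{-r/2}$, and the best possible root mean square error has order $n^{-r/2-1/4}$, for every integer $r\geq1$. These are the optimal orders for quadrature with $\sqrt n$ nodes.
\end{abstract}

\section{Introduction}

An exchangeable sequence is one whose law does not change when finitely many terms are permuted. By de Finetti's theorem, the infinite exchangeable sequences are the mixtures of independent and identically distributed (iid) sequences; see \cite{aldous,kallenberg}. Much of their theory rests on the fact that their empirical distributions form a reverse martingale.

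Let $(S,\cS)$ be a standard Borel space. Denote by $\cP_n$ the set of measures $n^{-1}\sum_{i=1}^n\delta_{s_i}$ with $s_1,\dots,s_n\in S$, repetitions allowed, and write $\sigma f=\int f\,d\sigma$. Given random measures $\eta_n\in\cP_n$, $n\geq1$, let $\cT_n$ be the $\sigma$-field generated by $\eta_n,\eta_{n+1},\dots$. If $\eta_n=n^{-1}\sum_{i\leq n}\delta_{\xi_i}$ with $\xi$ exchangeable, then, given $\cT_{n+1}$, one obtains $\eta_n$ from $\eta_{n+1}$ by deleting a uniformly chosen point. Hence
\begin{equation}\label{mart}
E(\eta_nf\mid\cT_{n+1})=\eta_{n+1}f\qquad\text{for all $n\geq1$ and all bounded measurable $f$.}
\end{equation}
The converse was stated by Kallenberg \cite[Theorem 2.4]{kallenberg}, and a complete proof was given by Bladt and Shaiderman.

\begin{theorem}[Bladt and Shaiderman \cite{BS}]\label{ThmBS}
A random sequence in $S$ is exchangeable if and only if its empirical distributions satisfy \eqref{mart}.
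\end{theorem}

Condition \eqref{mart} does not mention the sequence. It is therefore natural to ask what remains of Theorem \ref{ThmBS} when no sequence is assumed to exist.

\begin{definition}[Empirical reverse martingale]
A sequence $\eta=(\eta_n)_{n\geq1}$ of random measures is an \emph{empirical reverse martingale} if $\eta_n\in\cP_n$ for every $n$ and \eqref{mart} holds.
\end{definition}

Such a process has a \emph{limit} $\eta_\infty$, namely the conditional law of the single point of $\eta_1$ given $\bigcap_n\cT_n$. For every bounded measurable $f$ we have $\eta_nf\to\eta_\infty f$ almost surely. The steps of $\eta$ are described by
\begin{equation}\label{nu}
\nu_n:=(n+1)\eta_{n+1}-n\eta_n,\qquad\text{so that}\qquad \eta_n-\eta_{n+1}=\frac{\eta_{n+1}-\nu_n}{n}.
\end{equation}
The signed measure $\nu_n$ is integer-valued, has total mass one, and has conditional mean $\eta_{n+1}$ given $\cT_{n+1}$. We call $\eta$ \emph{nested} if every $\nu_n$ is almost surely a Dirac mass. Theorem \ref{ThmBS} says that the nested empirical reverse martingales are exactly those of exchangeable sequences.

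There are others. From three points $\{a,b,c\}$ one may pass to $\{a,c\}$ with probability $2/3$ and to $\{b,b\}$ with probability $1/3$, and this respects \eqref{mart}. Can steps of this kind make $\eta_n$ converge faster than the empirical distribution of an iid sample? Our first result shows that they cannot help on two-colorings of $S$, that is, on test functions with two values. It also shows that these are the only such test functions.

\begin{theorem}\label{ThmColor}
Let $\eta$ be an empirical reverse martingale. Let $\eta^*$ be the empirical distributions of a sequence which, given $\eta_\infty$, is iid with law $\eta_\infty$.
\begin{enumerate}
\item[(i)] $E\varphi(\eta_n(A))\geq E\varphi(\eta_n^*(A))$ for all $n\geq1$, $A\in\cS$ and convex $\varphi:[0,1]\to\R$.
\item[(ii)] $\eta$ consists of the empirical distributions of an exchangeable sequence if and only if $E\,\eta_2(A)^2=E\,\eta_2^*(A)^2$ for all $A\in\cS$.
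\item[(iii)] Fix $n\geq2$, a probability measure $\mu$ and a bounded measurable $f$. The iid sample minimizes $\Var(\eta_nf)$ among empirical reverse martingales with limit $\mu$ if and only if $f$ takes at most two values outside a $\mu$-null set.
\end{enumerate}
\end{theorem}

Our main result determines how much can be gained on smooth functions. Let $S=[0,1]$, let $r\geq1$ be an integer, and let $\cC_r$ be the set of $f\in C^r[0,1]$ with $\|f^{(k)}\|_\infty\leq1$ for $0\leq k\leq r$. If $\eta$ has the non-random limit $\mu$, its worst-case and root mean square errors are
\[
D_n:=E\sup_{f\in\cC_r}|\eta_nf-\mu f|,\qquad R_n:=\sup_{f\in\cC_r}\big(E|\eta_nf-\mu f|^2\big)^{1/2}.
\]

\begin{theorem}\label{MainThm}
Let $r\geq1$ be an integer and $\mu$ a probability measure on $[0,1]$.
\begin{enumerate}
\item[(i)] If $\mu$ is not a Dirac mass, there is $c=c(r,\mu)>0$ such that every empirical reverse martingale with limit $\mu$ satisfies
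\[
D_n\geq c\,n^{-r/2},\qquad R_n\geq c\,n^{-r/2-1/4},\qquad n\geq1.
\]
\item[(ii)] If $\mu$ has a density bounded away from $0$ and $\infty$, there are $C=C(r,\mu)$ and an empirical reverse martingale with limit $\mu$, depending on $r$, such that
\[
D_n\leq C\,n^{-r/2},\qquad R_n\leq C\,n^{-r/2-1/4},\qquad n\geq1.
\]
\end{enumerate}
\end{theorem}

For an iid sample from such a density, both errors have order $n^{-1/2}$ whatever $r$ is. For quadrature rules on $[0,1]$ with $k$ freely chosen nodes and weights, the optimal orders are $k^{-r}$ and $k^{-r-1/2}$ (Bakhvalov \cite{bakhvalov}; see \cite{novak}). Thus, by either criterion and for every $r$, the $n$ points of an optimal reverse martingale are worth $\sqrt n$ free nodes.

Section \ref{Sec2} proves Theorem \ref{ThmColor} by a comparison with sampling from an urn. Section \ref{Sec3} proves Theorem \ref{MainThm}. The lower bound comes from the fact that $\nu_n$ has, on average, only $O(\sqrt n)$ atoms, and the upper bound comes from an unbiased rounding scheme which uses that many. Section \ref{Sec4} relates the results to work on quadrature and resampling. Appendix \ref{AppA} contains the proofs of two elementary lemmas.

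\section{Two-Colorings and Exchangeability}\label{Sec2}

\subsection{The Binary Case}

Fix an empirical reverse martingale $\eta$ and a set $A\in\cS$. Put $p_n=\eta_n(A)$ for $n\leq\infty$, and put $Y_n=np_n$ and $\Delta_n=\nu_n(A)=Y_{n+1}-Y_n$. In the nested case $\Delta_n\in\{0,1\}$, and it is shown in \cite{BS} that \eqref{mart} then forces $(Y_n)$, read backwards, to be the chain of draws from an urn without replacement. In general, this identification becomes an inequality.

\begin{lemma}\label{L1}
For every convex sequence $g(0),\dots,g(n)$,
\[
Eg(Y_n)\geq E\sum_{j=0}^n\binom nj p_\infty^j(1-p_\infty)^{n-j}g(j).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $\bar g$ be the piecewise linear interpolation of $g$, which is convex. For $0\leq k\leq n+1$ put
\[
(I_ng)(k):=\bar g\Big(\frac{nk}{n+1}\Big)=\frac{k}{n+1}\,g(k-1)+\Big(1-\frac{k}{n+1}\Big)g(k),
\]
where a term with coefficient zero is omitted. The first expression shows that $I_ng$ is convex and, by Jensen's inequality and \eqref{mart}, that $Eg(Y_n)\geq E(I_ng)(Y_{n+1})$. Iterating gives
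\[
Eg(Y_n)\geq E(I_{N-1}\cdots I_ng)(Y_N),\qquad N>n.
\]
The second expression shows that $I_n$ is the transition operator for removing a random ball from an urn with $n+1$ balls, $k$ of them white. So $(I_{N-1}\cdots I_ng)(Y_N)$ is the mean of $g$ under the hypergeometric law for $n$ draws from $N$ balls, $Y_N$ of them white. Since $Y_N/N\to p_\infty$, this law converges to the binomial law with parameters $n$ and $p_\infty$. Bounded convergence finishes the proof.
\end{proof}

\begin{lemma}\label{L2}
With $\eta^*$ as in Theorem \ref{ThmColor},
\[
E\,\eta_2(A)^2-E\,\eta_2^*(A)^2=\frac12\sum_{n\geq2}\frac{E\,\Delta_n(\Delta_n-1)}{n(n-1)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L2}]
Since $E(\Delta_n\mid\cT_{n+1})=p_{n+1}$, equation \eqref{nu} gives
\[
n^2\Var(p_n\mid\cT_{n+1})=p_{n+1}(1-p_{n+1})+E\big(\Delta_n(\Delta_n-1)\mid\cT_{n+1}\big).
\]
Therefore $G_n:=\frac{n}{n-1}\,p_n(1-p_n)$ satisfies
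\[
EG_n=EG_{n+1}-\frac{E\,\Delta_n(\Delta_n-1)}{n(n-1)},\qquad n\geq2.
\]
Summing, we find that $2Ep_2(1-p_2)$ equals $Ep_\infty(1-p_\infty)$ minus the series in the statement. For $\eta^*$ the same identity holds with a vanishing series. Subtract the two identities and use $E\eta_2(A)=E\eta_2^*(A)$.
\end{proof}

\subsection{Extremality of Exchangeable Sequences}

\begin{proof}[Proof of Theorem \ref{ThmColor}]
Part (i) is Lemma \ref{L1} with $g(j)=\varphi(j/n)$.

In (ii), necessity follows from de Finetti's theorem. For sufficiency, note that $\Delta_n(\Delta_n-1)\geq0$ because $\Delta_n$ is an integer. By Lemma \ref{L2}, almost surely $\nu_n(A)\in\{0,1\}$ for all $n\geq2$ and all $A$ in a countable algebra which separates points. As $\nu_n$ has finite support and total mass one, it is a Dirac mass. The point of $\eta_1$ has conditional law $\eta_2$ given $\cT_2$, so it is an atom of $\eta_2$, and $\nu_1$ is a Dirac mass too. Thus $\eta$ is nested and Theorem \ref{ThmBS} applies.

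In (iii), a function with at most two values is an affine function of an indicator, and $\eta_n$ almost surely does not charge a given $\mu$-null set. Hence sufficiency follows from (i). For any other $f$, let $\xi$ be iid with law $\mu$. The event $B=\{f(\xi_1)<f(\xi_2)<f(\xi_3)\}$ has positive probability. For $m>n$ let $\eta_m$ be the $m$th empirical distribution of $\xi$. Let $J$ be independent of $\xi$ and uniform on $\{1,\dots,n+1\}$, and define $\eta_n$ through
\[
\nu_n=\begin{cases}
\delta_{\xi_2}&\text{on }B\cap\{J=1\},\\
\delta_{\xi_1}+\delta_{\xi_3}-\delta_{\xi_2}&\text{on }B\cap\{J=3\},\\
\delta_{\xi_J}&\text{otherwise.}
\end{cases}
\]
Then $\eta_n\in\cP_n$ and $E(\nu_n\mid\xi)=\eta_{n+1}$. Continuing below $n$ by uniform deletion, we obtain an empirical reverse martingale with limit $\mu$. Comparison with the choice $\nu_n=\delta_{\xi_J}$ gives
\[
\Var(\eta_nf)=\frac{\Var f(\xi_1)}{n}-\frac{2\,E\big[\mathbf 1_B\,(f(\xi_2)-f(\xi_1))(f(\xi_3)-f(\xi_2))\big]}{n^2(n+1)}<\frac{\Var f(\xi_1)}{n}.\qedhere
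\]
\end{proof}

Part (i) may be integrated over $A$. For example, on $S=[0,1]$ the iid sample minimizes the expected Wasserstein distance $E\int_0^1|\eta_n[0,x]-\mu[0,x]|\,dx$, for every $n$, among all empirical reverse martingales with limit $\mu$.

\section{Smooth Case}\label{Sec3}

From now on $S=[0,1]$. The letters $c,C$ denote positive constants which depend only on $r$ and $\mu$ and may change from line to line. The length of an interval $J$ is $|J|$.

\subsection{The Lower Bound}

We first bound the number of steps of a given size that a martingale can take while it is near zero.

\begin{lemma}\label{Count}
Let $M_0,\dots,M_k$ be a martingale and $0<\beta\leq a$. Then
\[
E\,\#\{i<k:\ |M_i|\leq a,\ |M_{i+1}-M_i|\geq\beta\}\leq4a\beta^{-2}E|M_k|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Count}]
Let $\phi(x)=x^2$ for $|x|\leq2a$ and $\phi(x)=4a|x|-4a^2$ otherwise. Then $\phi$ is convex and differentiable, and $0\leq\phi(x)\leq4a|x|$. The quantity $\phi(y)-\phi(x)-\phi'(x)(y-x)$ is nonnegative and does not decrease as $y$ moves away from $x$. It equals $\beta^2$ if $|x|\leq a$ and $|y-x|=\beta$. Take $x=M_i$ and $y=M_{i+1}$ and sum over $i$. The expected sum is $E\phi(M_k)-E\phi(M_0)\leq4aE|M_k|$.
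\end{proof}

The next lemma is the source of the square root.

\begin{lemma}\label{Activity}
Let $\eta$ be an empirical reverse martingale, and let $K_m$ be the number of points $t$ with $\nu_m\{t\}\neq0$. Then
\[
\sum_{m=n}^{2n-1}EK_m\leq65\,n^{3/2},\qquad n\geq4.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Activity}]
Condition on $\cT_{2n}$. Each $\eta_m$ with $m\leq2n$ has mean $\eta_{2n}$, so it is carried by the atoms of $\eta_{2n}$. For each such atom $t$, the sequence $\eta_{2n}\{t\},\dots,\eta_n\{t\}$ is a martingale. Put $a=n^{-1/2}\leq1/2$ and $\beta=1/(4n)$.

If $\eta_{m+1}\{t\}\leq a$ and the integer $\nu_m\{t\}$ is not zero, then $|\eta_m\{t\}-\eta_{m+1}\{t\}|\geq\beta$ by \eqref{nu}. By Lemma \ref{Count}, the expected number of such pairs $(t,m)$ is at most
\[
4a\beta^{-2}\sum_tE\eta_n\{t\}=64\,n^{3/2}.
\]
For each $m$, at most $\sqrt n$ points satisfy $\eta_{m+1}\{t\}>a$. These account for at most $n^{3/2}$ further pairs.
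\end{proof}

\begin{proof}[Proof of Theorem \ref{MainThm}(i)]
Choose $x_0<x_1$ in $[0,1]$ and $\kappa>0$ such that $\mu[0,x_0]\geq2\kappa$ and $\mu[x_1,1]\geq2\kappa$. By Jensen's inequality $D_n$ and $R_n$ are nonincreasing, so we may assume $n\geq\max(4,\kappa^{-2})$.

Divide $[x_0,x_1]$ into $Q=\lceil130\sqrt n\,\rceil$ intervals $J_1,\dots,J_Q$ of length $d=(x_1-x_0)/Q$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Then $\chi_q(t)=\chi((t-x_0)/d-q+1)$ falls from $1$ to $0$ across $J_q$, and $2\kappa\leq\mu\chi_q\leq1-2\kappa$. Put
\[
X_{q,m}=\eta_m\chi_q-\mu\chi_q,\qquad \Sigma=\sum_{q=1}^QE|X_{q,n}|,\qquad a=n^{-1/2},\qquad\beta=\frac{\kappa}{2n}.
\]
Call a pair $(q,m)$ with $n\leq m<2n$ \emph{rigid} if $|X_{q,m+1}|\leq a$ and $\nu_m$ has no atom in the interior of $J_q$. For a rigid pair, $\nu_m\chi_q$ is an integer, whereas $\kappa\leq\eta_{m+1}\chi_q\leq1-\kappa$. So $|X_{q,m}-X_{q,m+1}|\geq\beta$ by \eqref{nu}. By Lemma \ref{Count}, the expected number of rigid pairs is at most $16\kappa^{-2}n^{3/2}\Sigma$.

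On the other hand, $P(|X_{q,m+1}|>a)\leq E|X_{q,n}|/a$. Together with Lemma \ref{Activity}, this shows that the expected number of rigid pairs is at least
\[
nQ-n^{3/2}\Sigma-65\,n^{3/2}\geq(65-\Sigma)\,n^{3/2}.
\]
Hence $\Sigma\geq65/(1+16\kappa^{-2})$.

There is $c_0>0$, depending only on $r$ and $\chi$, such that $c_0d^r\sum_q\omega_q\chi_q\in\cC_r$ for all signs $\omega_q=\pm1$. Indeed, $dQ\leq1$, and the derivatives of the $\chi_q$ vanish outside disjoint open intervals. Taking $\omega_q$ to be the sign of $X_{q,n}$ gives $D_n\geq c_0d^r\Sigma\geq cn^{-r/2}$. Averaging over all choices of signs gives
\[
R_n^2\geq c_0^2d^{2r}\sum_qEX_{q,n}^2\geq c_0^2d^{2r}\,\Sigma^2/Q\geq c\,n^{-r-1/2}.\qedhere
\]
\end{proof}

\subsection{One Rounding Step}

For the rest of the section, the density of $\mu$ takes values in $[\theta,1/\theta]$ for some $\theta>0$. We shall keep about $\sqrt n$ atoms at time $n$, and round their weights to multiples of $1/n$ without bias. The rounding error at each atom is passed to nearby atoms in such a way that polynomials of degree less than $r$ do not detect it. This is a randomized form, on an irregular grid, of sigma-delta quantization \cite{DD}. The last atoms have nowhere to pass their errors, and for them we use the geometry of numbers.

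We begin with notation. Let $\|f\|_{r,2}^2=\sum_{k=0}^r\int_0^1|f^{(k)}|^2$ be the Sobolev norm, and for a signed measure $e$ let
\[
\|e\|_*=\sup\{|ef|:\|f\|_{r,2}\leq1\}.
\]
This is a Hilbert norm, and it is bounded on probability measures. For an interval $J\subset[0,1]$, call $e$ a \emph{$(w,J)$-move} if it is carried by $J$, has total variation at most $w$, and satisfies
\begin{equation}\label{move}
\|e\|_*\leq w|J|^{r-1/2},\qquad\sup_{f\in\cC_r}|ef|\leq w|J|^r.
\end{equation}
By Taylor's formula and the Cauchy--Schwarz inequality, \eqref{move} follows from the first two conditions whenever $e$ annihilates all polynomials of degree less than $r$. To \emph{round} a real number $x$ means to replace it by a random element of $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$.

We use two scales. Let $\eps=1/(4r+2)$ and
\[
h=h_n=2^{-j}\quad\text{for }4^{j-1}<n\leq4^j,\qquad\qquad H=H_n=n^{\eps-1/2}.
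\]
Both are nonincreasing in $n$, and
\begin{equation}\label{scales}
\tfrac12n^{-1/2}<h\leq n^{-1/2},\qquad n^\eps\leq H/h\leq2n^\eps,\qquad(H/h)\,H^{2r}\leq Ch^{2r-1}.
\end{equation}
The \emph{$n$-cells} are the intervals $[ih,(i+1)h)$ which partition $[0,1]$, the last one being closed. A measure is \emph{$n$-sparse} if its restriction to each $n$-cell is carried by at most $r$ points. Such a measure has at most $3r|J|/h$ atoms in any interval $J$ with $|J|\geq h$.

The following two lemmas are proved in Appendix \ref{AppA}. The first is a form of Carath\'eodory's theorem. In the second, $\osc\pi=\max_{[0,1]}\pi-\min_{[0,1]}\pi$.

\begin{lemma}\label{Reduce}
Let $\sigma$ be a finite measure on a bounded interval $I$, either finitely supported or non-atomic. There is a random measure $\sigma'$ on $I$, carried by at most $r$ points, such that $E\sigma'=\sigma$ and $\sigma'\pi=\sigma\pi$ for every polynomial $\pi$ of degree less than $r$.
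\end{lemma}

\begin{lemma}\label{Poly}
There is $\gamma=\gamma(r)\in(0,1/8)$ such that, for every polynomial $\pi$ of degree less than $r$ with $\osc\pi\geq1/4$, the set $\{u\in[0,1]:\dist(\pi(u),\Z)\geq2\gamma\}$ has Lebesgue measure at least $\gamma$.
\end{lemma}

Let $T=[1-H,1]$, and let $u(t)=(t-1+H)/H$ map $T$ onto $[0,1]$. Let $\Pi_n$ be the set of polynomials $\pi$ of degree less than $r$, with coefficients in $(\gamma/r)\Z\cap[-2n^r,2n^r]$, such that $\osc\pi\geq1/4$. It is empty if $r=1$. Let $\cA_n$ be the family consisting of
\begin{itemize}
\item the interval $T$;
\item the open intervals $\big(iH/(4r),\,(i+1)H/(4r)\big)$, $i\in\Z$, which lie in $[0,1]$;
\item the sets $A_\pi=\{t\in T:\dist(\pi(u(t)),\Z)\geq2\gamma\}$, $\pi\in\Pi_n$.
\end{itemize}
This family has at most $Cn^{r^2}$ members. Each member lies in an interval of length $H$, and has $\mu$-measure at least $\alpha H$, where $\alpha=\theta\min(\gamma,1/(4r))$. A probability measure $\sigma$ is \emph{$n$-good} if it is $n$-sparse and
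\[
|\sigma(A)-\mu(A)|\leq\mu(A)/2\qquad\text{for all }A\in\cA_n.
\]

\begin{proposition}\label{Round}
There is $n_0=n_0(r,\mu)\geq2$ with the following property. Let $n\geq n_0$ and let $\sigma$ be $n$-good. Then there are numbers $w_i$ and intervals $J_i$ determined by $\sigma$, and a martingale difference sequence $e_1,\dots,e_k$ of random signed measures, $k\leq r/h+1$, such that $e_i$ is a $(w_i,J_i)$-move and:
\begin{enumerate}
\item[(a)] $\sigma+n^{-1}\sum_ie_i$ belongs to $\cP_n$ and is carried by the atoms of $\sigma$;
\item[(b)] $\sum_{i:\,J_i\cap B\neq\emptyset}w_i^2\leq C|B|/h$ for every interval $B$ with $|B|\geq H$;
\item[(c)] $\sum_iw_i^2|J_i|^{2r}\leq Ch^{-1}\big(h^{2r}+\|\sigma-\mu\|_*^2\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Round}]
Call an atom $t$ of $\sigma$ \emph{heavy} if $\sigma\{t\}\geq\alpha h/(12r)$, and \emph{light} otherwise. By sparsity,
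\begin{equation}\label{light}
\text{the light atoms in an interval $J$ with $|J|\geq h$ have total mass at most $\alpha|J|/4$.}
\end{equation}
So the heavy atoms in any $A\in\cA_n$ have total mass at least $\alpha H/4$. Note also that every open subinterval of $[0,1]$ of length $H/(2r)$ contains a member of $\cA_n$.

\begin{claim}\label{O1}
There is a set $W\subset T$ of at most $C\log n$ heavy atoms which meets every member of $\cA_n$ contained in $T$.
\end{claim}

\begin{proof}[Proof of Claim \ref{O1}]
Sample independently from the heavy atoms in $T$, with probabilities proportional to their masses. Since $\sigma(T)\leq3H/(2\theta)$, each draw falls in a given member of $\cA_n$ contained in $T$ with probability at least $\alpha\theta/6$. By the union bound, $C\log n$ draws meet all of these sets with positive probability.
\end{proof}

We now modify the measure $n\sigma$ until all its weights are integers. The atoms outside $W$ are treated first.

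Call an interval \emph{admissible} if, when it is cut into $2r$ equal parts, the interior of each part contains a heavy atom. Every subinterval of $[0,1]$ of length $H$ is admissible. For an atom $t<1-H$, let $\ell(t)$ be the smallest number of the form $2^{-i}H$, with $i\geq0$ an integer, such that $\ell(t)\geq h$ and $J_t:=[t,t+\ell(t)]$ is admissible. For an atom $t\in T\setminus W$, let $J_t:=T$. In both cases choose heavy atoms $t_1,\dots,t_r$, one in the interior of each even-numbered part of $J_t$. In the second case choose them from $W$, as Claim \ref{O1} allows. Let $L_1,\dots,L_r$ be the Lagrange basis polynomials for these nodes, and put
\[
b_t=\delta_t-\sum_{j=1}^rL_j(t)\,\delta_{t_j}.
\]
This measure annihilates polynomials of degree less than $r$. The nodes are at least $|J_t|/(2r)$ apart, so $|L_j(t)|\leq(2r)^{r-1}$. Hence $b_t$ is a $(C,J_t)$-move.

Go through the atoms $t\notin W$ from left to right. At $t$, round the current weight of $t$, let $\zeta_t\in(-1,1)$ be the required change, and carry it out by adding $\zeta_tb_t$ to the current measure. These $(C,J_t)$-moves are martingale differences. The nodes of $b_t$ lie to the right of $t$ or in $W$, so a weight which has been rounded is never changed again. The total mass remains $n$. At the end, therefore, the weights outside $W$ are integers, and the weights in $W$ form a vector $y\in\R^W$ with integer sum. The next claim supplies the last move. We identify vectors in $\R^W$ with signed measures on $W$.

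\begin{claim}\label{O2}
For every $y\in\R^W$ with integer sum there is a random $z\in\R^W$ such that $Ez=0$, $\sum_tz_t=0$, $y+z\in\Z^W$, and $z$ is a $(C\log^3n,T)$-move.
\end{claim}

\begin{proof}[Proof of Claim \ref{O2}]
Let $V=\{z\in\R^W:\sum_tz_t=0\}$ and $\Lambda=V\cap\Z^W$. Give $V$ the Euclidean norm
\[
|z|_\circ^2=\sum_{t\in W}z_t^2+n^{2r}\sum_{j=1}^{r-1}\Big(\sum_{t\in W}z_t\,u(t)^j\Big)^2.
\]
We show that every nonzero element of the dual lattice of $\Lambda$ has norm at least $\gamma$.

An element of the dual lattice is a functional $z\mapsto\sum_ta_tz_t$ on $V$ with $a\in\Z^W$. Suppose that its norm is less than $\gamma$. By the Riesz representation theorem there are numbers $v_t$ and $\beta_j$ with $\sum_tv_t^2+\sum_{j=1}^{r-1}\beta_j^2<\gamma^2$, and a constant $\beta_0$, such that
\[
a_t=v_t+\pi(u(t))\quad\text{for }t\in W,\qquad\text{where}\quad\pi(u)=\beta_0+n^r\sum_{j=1}^{r-1}\beta_ju^j.
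\]
Subtracting the same integer from all $a_t$, we may assume $0\leq\beta_0<1$. Replace each coefficient of $\pi$ by a nearest element of $(\gamma/r)\Z$. The resulting polynomial $\tilde\pi$ satisfies $|\pi-\tilde\pi|\leq\gamma/2$ on $[0,1]$, so $\dist(\tilde\pi(u(t)),\Z)<2\gamma$ for all $t\in W$. If $\osc\pi\geq1/2$, then $\tilde\pi\in\Pi_n$ and $W$ misses $A_{\tilde\pi}$, contrary to Claim \ref{O1}. Thus $\osc\pi<1/2$, and any two of the integers $a_t$ differ by less than $1/2+2\gamma<1$. They are all equal, and the functional is zero.

Banaszczyk's transference theorem \cite[Theorem 2.1]{banaszczyk} implies that if all nonzero vectors in the dual of a $d$-dimensional Euclidean lattice have norm at least $\gamma$, then the lattice contains $d$ linearly independent vectors of norm at most $d/\gamma$. Let $z^1,\dots,z^d\in\Lambda$ be such vectors, where $d=|W|-1$. Write $y=y^0+\sum_jx_jz^j$ with $y^0\in\Z^W$ and $x_j\in\R$. Round each $x_j$ to an integer $x_j+\zeta_j$, and put $z=\sum_j\zeta_jz^j$. Then $z\in V$, $Ez=0$, $y+z\in\Z^W$, and $|z|_\circ\leq d^2/\gamma\leq C\log^2n$. Consequently
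\[
\sum_t|z_t|\leq C\log^3n,\qquad\Big|\sum_tz_t\,u(t)^j\Big|\leq Cn^{-r}\log^2n\quad(0\leq j<r).
\]
If $\|f\|_{r,2}\leq1$ or $f\in\cC_r$, then $f,\dots,f^{(r-1)}$ are bounded by $C$. The Taylor polynomial of $f$ of degree $r-1$ at $1-H$, written in the variable $u$, therefore has coefficients bounded by $C$. Its contribution to $|zf|$ is at most $Cn^{-r}\log^2n$. On $T$, the Taylor remainder is at most $H^{r-1/2}$ in the first case and at most $H^r$ in the second. Since $n^{-r}\leq H^r$, we obtain \eqref{move} with $w=C\log^3n$ and $J=T$.
\end{proof}

Let $e_1,\dots,e_k$ be the moves $\zeta_tb_t$ in their order, followed by $z$. Each $J_t$ contains $t$ and has length at most $H$. By sparsity, an interval $B$ with $|B|\geq H$ meets $J_t$ for at most $C|B|/h$ atoms $t$. Also $\log^6n\leq CH/h$. This proves (b).

For (a), it remains to check that the final weights are nonnegative. The weight of a light atom changes only once, when it is rounded. A heavy atom starts with weight at least $\alpha\sqrt n/(24r)$ in $n\sigma$. All moves together change it by at most $CH/h+C\log^3n\leq Cn^\eps$. So (a) holds if $n_0$ is large enough.

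For (c) we need a bound on the \emph{gaps}, by which we mean the components of the set obtained by removing the heavy atoms from $(0,1)$.

\begin{claim}\label{O3}
Let $\Gamma=\sum|G|^{2r+1}$, the sum being over the gaps $G$ with $|G|\geq h$. Then $\Gamma\leq C\|\sigma-\mu\|_*^2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{O3}]
Fix a smooth $\psi$ with compact support in $(0,1)$ such that $0\leq\psi\leq1$ and $\int\psi\geq1/2$. Let $\psi_G$ be its copy on $G$ under an affine change of variable. If $|G|\geq h$, then by \eqref{light}
\[
(\mu-\sigma)\psi_G\geq\theta|G|/2-\alpha|G|/4\geq\theta|G|/4.
\]
The function $g=\sum_{|G|\geq h}|G|^{2r}\psi_G$ thus satisfies $(\mu-\sigma)g\geq\theta\Gamma/4$. Its terms have disjoint supports, so $\|g\|_{r,2}^2\leq C\Gamma$. Hence $\Gamma\leq C\,\Gamma^{1/2}\|\sigma-\mu\|_*$.
\end{proof}

By \eqref{scales}, the last move and the atoms of $T\setminus W$ contribute at most $C(H/h)H^{2r}\leq Ch^{2r-1}$ to the sum in (c). The atoms $t<1-H$ with $\ell(t)<4rh$ also contribute at most $Ch^{2r-1}$. If $\ell(t)\geq4rh$, then $[t,t+\ell(t)/2]$ is not admissible. So $J_t$ meets a gap $G$ with $|G|\geq\ell(t)/(4r)\geq h$, and we assign $t$ to $G$. An atom assigned to $G$ lies within distance $4r|G|$ of $G$. There are at most $C|G|/h$ such atoms, and each contributes at most $C|G|^{2r}$. The total over all gaps is at most $C\Gamma/h$, and Claim \ref{O3} gives (c).
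\end{proof}

\subsection{The Upper Bound}

Fix a power of four $N\geq n_0$. No constant below depends on $N$. Put $\rho_{N+1}=\mu$, and perform the following for $n=N,N-1,\dots,n_0$.
\begin{enumerate}
\item \emph{Reduction.} If $n$ is a power of four, apply Lemma \ref{Reduce} to the restriction of $\rho_{n+1}$ to each $n$-cell in turn, and call the result $\sigma_n$. Otherwise let $\sigma_n=\rho_{n+1}$.
\item \emph{Rounding.} If $\sigma_n$ is $n$-good, apply Proposition \ref{Round} to it, and put $\rho_n=\sigma_n+n^{-1}\sum_ie_{n,i}$. Otherwise say that step $n$ \emph{fails}, stop, and put $\rho_m=\sigma_m=\sigma_n$ for all $n_0\leq m\leq n$.
\end{enumerate}
Each operation uses fresh randomness. The non-random choices are made measurably, by taking the first valid option in a fixed enumeration. Rounding creates no new atoms, and the cells change only at powers of four. So $\sigma_n$ is $n$-sparse unless an earlier step has failed.

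Thus $\rho_n-\mu$ is a sum of martingale differences of two kinds, coming from the steps $m\geq n$. Those of the first kind are the reductions; the one in the $m$-cell $I$ is a $(2\rho_{m+1}(I),I)$-move. Those of the second kind are the terms $e_{m,i}/m$, where $e_{m,i}$ is a $(w_{m,i},J_{m,i})$-move. We add zero terms, with $w_{m,i}=0$, so that the number of terms in each step is not random.

\begin{lemma}\label{Conc}
Let $p\geq2$ and $n_0\leq n\leq N$, let $B\subset[0,1]$ be an interval with $|B|\geq H_n$, and let $A\subset B$ be a Borel set. Then, with $I$ running over the $n$-cells which meet $B$,
\begin{equation}\label{conc}
\Big\|\sum_I\rho_{n+1}(I)^2\Big\|_{L^{p/2}}\leq C_ph_n|B|,\qquad\big\|\sigma_n(A)-\mu(A)\big\|_{L^p}^2\leq C_ph_n|B|,
\end{equation}
where $C_p$ depends only on $p,r,\mu$. Moreover, the probability that some step $m\geq n$ fails is at most $Cn^{-r-1}$.
\end{lemma}

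\begin{proof}[Proof of Lemma \ref{Conc}]
We use Burkholder's inequality \cite{burkholder}: martingale differences $x_i$ in a Hilbert space satisfy $\|\sum_ix_i\|_{L^p}^2\leq(p-1)^2\,\|\sum_i|x_i|^2\|_{L^{p/2}}$.

Apply it first to the Euclidean vector $(\rho_{n+1}(I)-\mu(I))_I$. Reductions at steps $m>n$ do not change this vector, because they preserve the mass of each $m$-cell and the $m$-cells refine the $n$-cells. A term $e_{m,i}/m$ changes it by a vector of length at most $w_{m,i}/m$. It does so only if $J_{m,i}$ meets the union of the cells $I$, which is an interval of length between $|B|$ and $3|B|$. Since $|B|\geq H_m$, Proposition \ref{Round}(b) bounds the sum of the squared lengths by
\begin{equation}\label{square}
C\sum_{m>n}\frac{|B|}{m^2h_m}\leq Ch_n|B|.
\end{equation}
Also $\sum_I\mu(I)^2\leq Ch_n|B|$. This proves the first bound in \eqref{conc}.

Next apply the inequality to $\sigma_n(A)-\mu(A)$. The squares of the rounding terms again sum to at most \eqref{square}. A reduction in an $m$-cell $I$ changes the mass of $A$ by at most $\rho_{m+1}(I)$, and only if $I$ meets $B$. By the first bound, applied at $m$, the sum of the squares of these changes at step $m$ has $L^{p/2}$ norm at most $C_ph_m|B|$. Summing over the powers of four $m\geq n$ proves the second bound.

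Finally, each $A\in\cA_n$ lies in an interval $B$ of length $H_n$ and has $\mu(A)\geq\alpha H_n$. By Markov's inequality and the union bound, step $n$ fails with probability at most
\[
C_p'\,n^{r^2}(h_n/H_n)^{p/2}\leq C_p'\,n^{r^2-\eps p/2}.
\]
Choose $p$ so that the exponent is at most $-r-2$, and sum over the steps.
\end{proof}

\begin{lemma}\label{Error}
For $n_0\leq n\leq N$ and $f\in\cC_r$,
\[
E\|\rho_n-\mu\|_*^2\leq Cn^{-r},\qquad E(\rho_nf-\mu f)^2\leq Cn^{-r-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Error}]
Martingale differences are orthogonal, so each left-hand side is the sum of the contributions of the individual terms. By \eqref{conc} with $p=2$ and $B=[0,1]$, we have $E\sum_I\rho_{m+1}(I)^2\leq Ch_m$, the sum being over all $m$-cells. By \eqref{move}, the reductions at step $m$ contribute at most $Ch_m^{2r}$ to the first quantity and at most $Ch_m^{2r+1}$ to the second. They occur only at powers of four. Hence
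\begin{align}
E\|\rho_n-\mu\|_*^2&\leq Cn^{-r}+\sum_{m=n}^Nm^{-2}\,E\sum_iw_{m,i}^2|J_{m,i}|^{2r-1},\label{E1}\\
E(\rho_nf-\mu f)^2&\leq Cn^{-r-1/2}+\sum_{m=n}^Nm^{-2}\,E\sum_iw_{m,i}^2|J_{m,i}|^{2r}.\label{E2}
\end{align}
Let $U=\max_{n_0\leq m\leq N}m^rE\|\rho_m-\mu\|_*^2$, which is finite. Since $E\|\sigma_m-\mu\|_*^2\leq E\|\rho_m-\mu\|_*^2$, parts (b) and (c) of Proposition \ref{Round} give
\begin{equation}\label{E3}
E\sum_iw_{m,i}^2\leq Cm^{1/2},\qquad E\sum_iw_{m,i}^2|J_{m,i}|^{2r}\leq C(1+U)\,m^{1/2-r}.
\end{equation}
By H\"older's inequality,
\[
E\sum_iw_{m,i}^2|J_{m,i}|^{2r-1}\leq C(1+U)^{1-1/(2r)}\,m^{1-r}.
\]
Insert this into \eqref{E1}, multiply by $n^r$ and maximize over $n$. We get $U\leq C(1+U)^{1-1/(2r)}$. The exponent is less than one, so $U\leq C$. This is the first assertion, and the second follows from \eqref{E2} and \eqref{E3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MainThm}(ii)]
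Define $\eta^N_N,\dots,\eta_1^N$ as follows. If $n\geq n_0$ and no step $m\geq n$ fails, put $\eta_n^N=\rho_n$. If step $n$ fails, let $\eta_n^N$ be the empirical distribution of $n$ independent draws from $\sigma_n$. For all remaining $n$, let $\eta_n^N$ be the empirical distribution of $n$ independent draws from $\eta_{n+1}^N$. Then $\eta_n^N\in\cP_n$. Every operation preserves conditional means, so $(\eta_n^N)_{n\leq N}$ is a reverse martingale.

By Lemma \ref{Conc}, $P(\eta_n^N\neq\rho_n)\leq Cn^{-r-1}$ for $n\geq n_0$. Since $\|f\|_{r,2}^2\leq r+1$ on $\cC_r$, Lemma \ref{Error} yields
\begin{equation}\label{final}
E\sup_{f\in\cC_r}(\eta_n^Nf-\mu f)^2\leq Cn^{-r},\qquad\sup_{f\in\cC_r}E(\eta_n^Nf-\mu f)^2\leq Cn^{-r-1/2}.
\end{equation}
After enlarging $C$, these bounds hold for $n<n_0$ as well.

Each $\cP_n$ is compact in the weak topology. By a diagonal argument, the finite-dimensional laws of $\eta^N$ converge along a subsequence to those of a process $\eta$ with $\eta_n\in\cP_n$ for all $n$. For continuous $f$ and $\Phi$, the identity
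\[
E\big[(\eta_n^Nf-\eta_{n+1}^Nf)\,\Phi(\eta_{n+1}^N,\dots,\eta_{n+k}^N)\big]=0
\]
passes to the limit. A monotone class argument then gives \eqref{mart}. The functionals inside the expectations in \eqref{final} are bounded and weakly continuous, because $\cC_r$ is uniformly bounded and equicontinuous. So \eqref{final} holds for $\eta$. This gives the stated bounds on $D_n$ and $R_n$, and it also shows that $\eta_\infty=\mu$.
\end{proof}

\section{Reverse Martingales, Quadrature and Resampling}\label{Sec4}

The empirical distributions of an exchangeable sequence are consistent across sample sizes in two ways: they are nested, and they form a reverse martingale. The cost of the first property has been studied in numerical integration. Sobol' \cite{sobol} observed that equal-weight rules built from one sequence cannot have error $o(1/n)$ at every $n$ for both $x$ and $x^2$. Owen \cite{owen} showed that when the optimal rate is a higher power of $1/n$, the sample sizes which attain it must grow at least geometrically. By Theorem \ref{ThmBS}, the two properties together leave only iid sampling when the limit is not random. Theorem \ref{MainThm} gives the cost of the second property alone. In particular, for $r\geq3$ it permits a worst-case error $o(1/n)$ at every sample size.

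The martingale property is useful because it turns a bound at one sample size into a bound at all larger sizes. Manole and Ramdas \cite{MR} use this to build confidence sequences for convex functionals of empirical distributions. The maximal inequalities involved do not require nesting. For the process constructed above, Doob's inequality and \eqref{final} give
\[
E\sup_{m\geq n}\,\sup_{f\in\cC_r}(\eta_mf-\mu f)^2\leq Cn^{-r}.
\]

Several of our tools are familiar from the problem of replacing one measure by a simpler one. The step in Lemma \ref{L1}, that splitting a value between its two neighboring grid points is the least dispersed unbiased way to put it on the grid, underlies dual quantization \cite{PW}. Discretizations which preserve the convex order between two given laws are constructed in \cite{ACJ,MS}. Moment-preserving reductions as in Lemma \ref{Reduce} are used in the recombination method of Litterer and Lyons \cite{LL}, and, in martingale form, in the cube method of Deville and Till\'e \cite{DT}. The randomized halving methods of Dwivedi and Mackey \cite{DM} and of Bansal and Jiang \cite{BJ} beat the iid rate by passing through the sizes $n,n/2,n/4,\dots$. By Theorem \ref{ThmBS}, no unbiased scheme which only discards points can do better than uniform subsampling if it has to pass through every size. Some points must be duplicated, and Lemma \ref{Activity} limits how often this can happen.

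Our arguments are one-dimensional, and the construction depends on $r$. This leaves two questions.

\begin{question}
What are the optimal orders of $D_n$ and $R_n$ for Lebesgue measure on $[0,1]^d$ when $d\geq2$?
\end{question}

\begin{question}
Can one empirical reverse martingale attain the bounds of Theorem \ref{MainThm}(ii) for all $r$ at once?
\end{question}

\appendix

\section{Two Elementary Lemmas}\label{AppA}

\begin{proof}[Proof of Lemma \ref{Reduce}]
Suppose first that $\sigma$ has finite support. The nonnegative measures on this support whose moments of orders $0,\dots,r-1$ agree with those of $\sigma$ form a polytope. It is cut out of the positive orthant by $r$ linear equations, so each vertex has at most $r$ nonzero coordinates. Write $\sigma$ as a convex combination of affinely independent vertices, and let $\sigma'$ be a vertex chosen with the corresponding probabilities.

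If $\sigma$ is non-atomic, take finitely supported measures $\sigma_k$ of the same total mass which converge weakly to $\sigma$. The measures on the closure of $I$ with this total mass and with at most $r$ support points form a compact set. So the random measures $\sigma_k'$ converge in law, along a subsequence, to some $\sigma'$. This limit has mean $\sigma$ and has the required moments. Since $\sigma$ does not charge the endpoints of $I$, almost surely $\sigma'$ does not charge them either.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Poly}]
Let $M=\max_{[0,1]}|\pi'|\geq1/4$. Polynomials of degree less than $r$ form a finite-dimensional space, so $\max_{[0,1]}|\pi''|\leq C_rM$ for a constant $C_r$. Hence there is an interval $J\subset[0,1]$, of a length $c_r>0$ depending only on $r$, on which $M/2\leq|\pi'|\leq M$. The interval $\pi(J)$ has length $L\geq c_rM/2\geq c_r/8$. Its points at distance less than $2\gamma$ from $\Z$ have total measure at most $4\gamma(L+2)$. This is at most $L/2$ if $\gamma$ is small enough in terms of $c_r$. The preimage in $J$ of the remaining points has measure at least $L/(2M)\geq c_r/4$, and we may also require $\gamma\leq c_r/4$.
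\end{proof}

\end{document}
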